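# On the Freezing of BFGS and L-BFGS with Independent Stochastic Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods avoid subtracting gradients taken on different batches, because doing so is observed to be unstable. This paper determines what the unrepaired method does. At small learning rates it *freezes*: the inverse Hessian approximation collapses exponentially, and the iterates converge linearly to the wrong point. On convex Lipschitz problems with continuous noise, this happens almost surely for every memory size, and the total distance travelled vanishes with the learning rate. For unlimited memory and Gaussian noise, we also locate the points where freezing can occur, for convex and nonconvex objectives. As the learning rate $\alpha$ tends to zero, the critical batch size at $w$ is $e^{-\gamma}/(\alpha^2\nabla F(w)^T\Sigma^{-1}\nabla F(w))$ in every dimension. Here $\Sigma$ is the covariance of one sample gradient and $\gamma$ is Euler's constant.

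## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}\ \{F(w):=\mathbb E\,f(w;S)\},\tag{1}$$

where $S$ is a random batch of $b$ samples. Stochastic quasi-Newton methods take steps

$$w_{k+1}=w_k+s_k,\qquad s_k=-\alpha H_kg_k,\qquad g_k=\nabla f(w_k;S_k),\tag{2}$$

and build $H_k$ from curvature pairs $(s_j,y_j)$. The choice $y_k=g_{k+1}-g_k$ costs nothing, but it mixes two batches.

Several remedies are standard. One can take both gradients on one batch [11], use overlapping batches [1], or use Hessian or Fisher matrix-vector products [3, 7]. When the noise cannot be held fixed, one can lengthen the differencing interval [12, 13], penalize the secant equation [6], or redesign the method [9]. The guarantees in these works concern the modified methods. Other analyses assume that the eigenvalues of $H_k$ stay in a fixed positive interval [8]. For the unmodified method, the evidence we know of is numerical or qualitative [1, 2, 7, 12].

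Liu, Rong, Takáč and Huang [7] run the unmodified method as a baseline named LBFGS-S. Besides erratic behavior, they report that it stalls near its starting point on a convolutional network. On logistic regression, it settles down only above a certain batch size. This raises two questions: where does LBFGS-S end up, and how large must the batch be to keep it moving?

**Our contributions.** We answer these questions for noise with a density.

- On convex Lipschitz problems, LBFGS-S freezes almost surely at small learning rates, for every memory size. The length of its whole path is $O(\alpha)$ in probability. For unlimited memory, the condition on $\alpha$ is explicit and has no dimension factor.
- For unlimited memory and Gaussian noise, we find the boundary of the region where freezing is possible. As $\alpha\to0$ it is $\alpha^2b\,\nabla F^T\Sigma^{-1}\nabla F=e^{-\gamma}$, whatever the dimension and the curvature of $F$.
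- Under Gaussian noise and a mild condition on $F$, a frozen run almost surely does not end at a stationary point.

## 2 The Algorithm

### 2.1 BFGS with Independent Batches

Throughout, $d\ge2$, $0<\alpha\le1/2$, $H_0\succ0$, and the memory is $m\in\{1,2,\dots,\infty\}$. The BFGS update with a pair $(s,y)$ is

$$H\mapsto\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.\tag{3}$$

**Algorithm LBFGS-S.** For $k=0,1,\dots$:

1. Take the step (2), draw $S_{k+1}$, and set $y_k=g_{k+1}-g_k$.
2. If $y_k^Ts_k\le0$, *skip* the pair and set $H_{k+1}=H_k$.
3. Otherwise *accept* it. If $m=\infty$, apply (3) to $H_k$. If $m<\infty$, start from $(y_k^Ts_k/y_k^Ty_k)I$ and apply (3) with the last $m$ accepted pairs, or all of them if there are fewer.

A run **freezes** if $\limsup_k k^{-1}\log\|s_k\|<0$. Its iterates then converge R-linearly, and we say that it freezes at their limit.

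### 2.2 One Update in Closed Form

We drop the index $k$ and write $+$ for $k+1$. Define

$$v=-\frac{s}{\|s\|},\qquad a=g^Tv>0,\qquad z=g_+^Tv,\qquad u=a-z,\qquad \zeta=\frac za,$$

$$h=g^THg,\qquad P=H-\frac{Hgg^TH}{h}\succeq0,\qquad \tau=\frac{g_+^TPg_+}{u\|s\|}.$$

The pair is accepted exactly when $u>0$. Note that $Pg_+=Py$.

For an accepted pair, let $r=\alpha a/u$ and let $\Pi$ be the projection onto $v^\perp$ along $y$. For a skipped pair, let $r=1$ and let $\Pi$ be the projection onto $v^\perp$ along $g$. The norm of $\Pi$ is $\|y\|/u$ or $\|g\|/a$, respectively.

**Lemma 1.** *Let $m=\infty$. Then $\Pi^TH\Pi=\Pi^TP\Pi$, and*

$$H_+=\Pi^TH\Pi+\frac{rh}{a^2}vv^T,\qquad \det H_+=r\det H.\tag{4}$$

*For an accepted pair,*

$$H_+g_+=\frac{a\|s\|}{u}\Big[(\zeta+\tau)v+\frac{Pg_+}{\|s\|}\Big],\qquad h_+=\frac{a^2\|s\|}{u}(\zeta^2+\tau)=rh(\zeta^2+\tau).\tag{5}$$

*For a skipped pair,*

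$$H_+g_+=\frac{\|s\|}{\alpha}\Big[\zeta v+\frac{\alpha Pg_+}{\|s\|}\Big],\qquad h_+=h\zeta^2+g_+^TPg_+\ge h.\tag{6}$$

When steps are short, $u$ consists of noise and does not shrink with $s$. Each accepted pair then multiplies $\det H$ by $\alpha$ times a signal-to-noise ratio.

Two things stand between this observation and a proof. A small determinant does not imply a small norm. Also, $H_k$ depends on the noise in $g_k$, so the direction $v_k$ is correlated with that noise. We handle both with the potential $(K+1)\log\det H_k-K\log h_k$. The argument is in the tradition of the trace–determinant method of Powell [10] and Byrd and Nocedal [4].

## 3 Convergence Analysis

### 3.1 Convex Case

**Assumption 1.** There are constants $M$ and $\Theta\ge1$ such that the following hold for all $w$.

- A. The batches are i.i.d., and each $f(\cdot;S)$ is convex, with $\nabla f$ a measurable subgradient.
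- B. $\mathbb E\|\nabla f(w;S)\|^2\le M$.
- C. For every unit vector $v$, the variable $v^T\nabla f(w;S)$ has a density $\pi$ with $\pi(z)\le M$ and $|z|\pi(z)\le\Theta$.

The noise may be non-Gaussian and may depend on $w$. The constant $\Theta$ measures the signal-to-noise ratio.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $1\le m\le\infty$ there are $\alpha_0,c>0$ such that the following hold for all $\alpha\le\alpha_0$ and all $w_0,H_0$.*

*(a) Almost surely, $\limsup_k k^{-1}\log\|H_k\|\le-c$ and the run freezes.*

*(b) For every $p>0$ there is $C$, independent of $\alpha$, such that $\mathbb P\big(\sum_k\|s_k\|\le C\alpha\big)\ge1-p$.*

*For $m=\infty$ one can take $\alpha_0=1/(20\Theta)$ and $c=1/(12d)$.*

Thus, at any fixed batch size, the limit of the run tends to its *starting point* in probability as $\alpha\to0$.

### 3.2 Nonconvex Case

We now drop convexity and boundedness of the gradient, and use the Gaussian model of a large batch.

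**Assumption 2.**

- A. $F$ is continuously differentiable.
- B. $g_k=\nabla F(w_k)+(\Sigma/b)^{1/2}\xi_k$, where $\Sigma\succ0$ and the $\xi_k$ are i.i.d. standard normal vectors.

Define

$$\vartheta(w)=\alpha\sqrt{b\,\nabla F(w)^T\Sigma^{-1}\nabla F(w)}.$$

**Theorem 2.** *Let $m=\infty$ and $\theta_-<e^{-\gamma/2}<\theta_+$. There is $\alpha_0=\alpha_0(d,\theta_-,\theta_+)>0$ such that the following hold under Assumption 2, for all $\alpha\le\alpha_0$ and all $F,\Sigma,b,w_0,H_0$.*

*(a) Let $\vartheta(\bar w)<\theta_-$ and let $U$ be a neighborhood of $\bar w$. With positive probability the run freezes at a point of $U$. If $w_0=\bar w$ and $H_0$ is replaced by $tH_0$, this probability tends to one as $t\to0$.*

*(b) Almost surely, the run does not freeze at a point where $\vartheta\ge\theta_+$.*

The constant $e^{-\gamma/2}\approx0.749$ is the geometric mean of $|Z-Z'|$ for independent standard normal $Z,Z'$. Solving $\vartheta=e^{-\gamma/2}$ for $b$ gives the critical batch size in the abstract.

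**Theorem 3.** *Suppose that Assumption 2 holds, that $\nabla F$ is locally Lipschitz, and that the stationary points of $F$ form a Lebesgue null set. For every $m$ and $\alpha$, the probability of freezing at a stationary point is zero.*

**Remark 1.** If $F$ is convex and Lipschitz, Assumption 2 implies Assumption 1 with $\Theta=1+\sup\vartheta/\alpha$. Indeed, with $\phi$ the standard normal density, $|z|\phi(z-\mu)\le1+|\mu|$. So for $m=\infty$, freezing is almost sure in every dimension once $\alpha+\sup\vartheta\le1/20$.

**Remark 2.** For strongly convex problems and Hessian-based pairs, the limiting suboptimality bound in [7] is $O(\alpha)$. LBFGS-S can freeze where the squared gradient norm is of order $1/(\alpha^2b)$. Lowering the learning rate therefore enlarges the region where it can get stuck.

## 4 Conclusion

At small learning rates, differencing across batches makes BFGS stop moving. For unlimited memory, preventing this at a given point takes a batch of order $\alpha^{-2}$, with an explicit constant. These conclusions agree qualitatively with the two observations of [7]. We have run no experiments of our own.

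The results have limits. The noise must have a density, so the discrete noise of a finite sum is not covered. We use the sign test and the classical scaling, rather than the cautious test and ADAM scaling proposed in [7]. The sharp constant is proved only for $m=\infty$, and Theorem 2(b) does not rule out slower forms of stagnation.

## A Definitions and Lemmas

The matrices and steps are functions of $H_0$ and the *input* $(g_0,g_1,\dots)$. We can therefore feed the recursion any sequence adapted to a filtration $(\mathcal F_k)$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$, and we condition on $g_0\ne0$.

- An input is **regular** if, given $\mathcal F_k$, the vector $g_{k+1}$ has second moment and one-dimensional marginal densities bounded by a constant $M$.
- It is **$(\bar g,\iota)$-Gaussian** if $g_k=\bar g_k+\xi_k$ for $k\ge1$. Here $\bar g_k$ is $\mathcal F_{k-1}$-measurable with $\|\bar g_k-\bar g\|\le\iota$, and $\xi_k$ is standard normal and independent of $\mathcal F_{k-1}$. Such inputs are regular.
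- The **shape** at time $k$ is $(H_k/\|H_k\|,g_k)$. Compactness of a set of shapes is understood within positive definite matrices and nonzero vectors.

Let $\mathbf 1_k$ indicate that pair $k$ is accepted, and let $q_k$ be a top unit eigenvector of $P_k$. Put

$$N_k=\log\|H_k\|,\qquad B_k=\max\Big\{2,\|g_k\|,\|g_{k+1}\|,\|y_k\|,\frac1{|u_k|},\frac1{|z_k|},\frac1{|q_k^Tg_{k+1}|}\Big\}.$$

For a regular input and $k\ge1$, $\mathbb E_{k-1}\log^2B_k$ is bounded by a constant depending only on $M$.

A random sequence $\varepsilon_k$ is **negligible** if for all $\eta,p>0$ there is $C$ such that

$$\mathbb P(|\varepsilon_k|\le C+\eta k\text{ for all }k)\ge1-p.$$

Such a sequence is $o(k)$ almost surely. Sums, shifts and running maxima of negligible sequences are negligible, and the symbol $\varepsilon_k$ may change from line to line.

Our negligible sequences all come from Lemma 2, where $C$ depends only on $\eta$, $p$ and a second-moment bound. Hence the constants are uniform over the inputs considered and over initial shapes in a compact set. In particular, they do not depend on $\|H_0\|$.

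**Lemma 2.** *A sequence $X_k$ bounded in $L^2$ is negligible. Suppose also that $X_k$ is $\mathcal F_{k+2}$-measurable and that $\mathbb E_{k-1}X_k\le c$ for $k\ge1$, where $c\in\mathbb R$. Then $\sum_{i=j}^{k-1}X_i\le c(k-j)+\varepsilon_k$ for all $0\le j\le k$.*

In Lemmas 3–6, $m=\infty$.

**Lemma 3.** *For a regular input, let $\chi_k=\|H_k\|/h_k$. Then $\chi_k\ge\|g_k\|^{-2}$, and $\log^+(\alpha^2\chi_k)$ is bounded in $L^2$ uniformly in $\alpha$. Moreover,*

$$\|H_{k+1}^{-1}\|\le\|H_k^{-1}\|+\frac{B_k^4\chi_k}{\alpha\|H_k\|}.\tag{7}$$

**Lemma 4.** *Let the input be regular and $K\ge0$. Put*

$$\Phi_k=(K+1)\log\det H_k-K\log h_k,\qquad J=1+(K+1)(d-1).$$

*If $\Phi_k\le\Phi_j+\varepsilon_k$ for all $j\le k$, then*

$$N_k-N_0\le\frac{\Phi_k-\Phi_0}{J}+C(d,K)\log\frac1\alpha+\varepsilon_k.$$

*The last term is uniform in $\alpha$ if the one in the hypothesis is.*

**Lemma 5.** *For $1/2\le\theta<e^{-\gamma/2}$ there are $\alpha_0,c'>0$, depending on $d$ and $\theta$, with the following property. If $\alpha\le\alpha_0$, $\iota\le\alpha/2$ and $\alpha(\|\bar g\|+\iota)\le\theta$, then every $(\bar g,\iota)$-Gaussian input gives*

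$$\log(\|s_k\|/\|H_0\|)\le-c'k+\varepsilon_k.$$

**Lemma 6.** *For independent standard normal $Z,Z'$, define*

$$\psi(x,x')=\mathbf 1\{x(x-x')>0\}\log\frac{\alpha x}{x-x'},\qquad\lambda(G)=\mathbb E\,\psi(G+Z,G+Z').$$

*If $\bar g\ne0$ and $\lambda(\|\bar g\|)>0$, there is $\iota>0$ such that a run with $(\bar g,\iota)$-Gaussian input almost surely does not freeze.*

## B Proofs

### B.1 Proof of Lemma 1

We have $H=P+(h/a^2)vv^T$, $Pg=0$, $a\|s\|=\alpha h$ and $y^Ts=u\|s\|$. In both cases $\Pi^Tv=0$, so $\Pi^TH\Pi=\Pi^TP\Pi$.

For an accepted pair, $\Pi=I+yv^T/u$, and the first part of (4) is (3). The standard determinant formula gives $\det H_+/\det H=s^TH^{-1}s/y^Ts=r$. Formula (5) follows from $P\Pi g_+=(a/u)Pg_+$.

For a skipped pair, $\Pi=I-gv^T/a$ and $\Pi^TP\Pi=P$. This gives (4) and (6), since $\zeta\ge1$. ∎

### B.2 Proof of Lemma 2

If $\mathbb EX_k^2\le V$, Chebyshev's inequality bounds the failure probability by $V\sum_k(C+\eta k)^{-2}$. This tends to zero as $C\to\infty$.

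On each residue class modulo 3, the variables $X_k-\mathbb E_{k-1}X_k$ are martingale differences. The Hájek–Rényi–Chow inequality [5] states that a martingale $M_k$ starting at zero, with increments $\Delta_k$, satisfies

$$\mathbb P(\exists k:|M_k|>t_k)\le\sum_k\mathbb E\Delta_k^2/t_k^2$$

for positive nondecreasing $t_k$. So the three sequences of partial sums are negligible. Take $\varepsilon_k$ to be twice the sum of their running absolute maxima, plus $|X_0|+|c|$. ∎

### B.3 Proof of Lemma 3

Write $B=B_k$. Since $h/a^2\le\|H\|$, we have $\chi\ge a^{-2}\ge\|g\|^{-2}\ge B^{-2}$. Also $g_+^TPg_+\ge\|P\|/B^2$. We claim that

$$\chi_+\le B^4/a^2,\qquad 1/a_+\le B^8(\chi/\alpha)^{1/3}.\tag{8}$$

For a skipped pair, (6) gives $h_+\ge(h/a^2+\|P\|)/B^2\ge\|H\|/B^2$. Hence $a_+^{-2}\le\chi_+\le B^2$, which implies (8).

For an accepted pair,

$$\|H_+\|\le\frac{\|y\|^2}{u^2}\|P\|+\frac{\|s\|}{u},\qquad h_+=\frac{a^2}{u^2}g_+^TPg_++\frac{\|s\|}{u}z^2.$$

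Comparing term by term gives the first bound in (8). Next, $\|Pg_+\|/\|s\|\le B^4\tau$ and $\tau/\zeta^2\le a^3B^5\chi/\alpha$. By (5) and $x/(1+x)\le x^{1/3}$,

$$\frac1{a_+}=\frac{\|H_+g_+\|}{h_+}\le\frac1{|z|}+\frac{2B^4}{a}\cdot\frac{\tau}{\zeta^2+\tau}\le B+2B^{17/3}(\chi/\alpha)^{1/3}.$$

This gives the second bound in (8).

Applying (8) twice yields $\alpha^2\chi_{k+2}\le B_{k+1}^4B_k^{16}(\alpha^2\chi_k)^{2/3}$. Also $\chi_1\le B_0^4\chi_0$. Taking $\log^+$ and then $L^2$ norms proves the moment bound.

Finally, an accepted pair gives $H_+^{-1}\preceq H^{-1}+yy^T/(u\|s\|)$, and $\|s\|\ge\alpha h/B$. This proves (7). ∎

### B.4 Proof of Lemma 4

Write $\lesssim$ for an inequality up to an additive term $C(d,K)\log(1/\alpha)+\varepsilon_k$. Let $\underline N_k=\min_{j\le k}N_j$.

Lemma 3 gives $|\log h_j-N_j|\lesssim0$ for $j\le k$. Summing (7) gives $\log\|H_k^{-1}\|\lesssim-\underline N_k$. Since

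$$N_k-(d-1)\log\|H_k^{-1}\|\le\log\det H_k\le dN_k,$$

we obtain

$$N_k+(J-1)\underline N_k\lesssim\Phi_k,\qquad\Phi_j\lesssim JN_j\quad(j\le k).\tag{9}$$

Choose $j$ with $N_j=\underline N_k$. The hypothesis and (9) give $N_k\lesssim\underline N_k$. Substituting back gives $JN_k\lesssim\Phi_k$. Combine this with $\Phi_0\lesssim JN_0$. ∎

### B.5 Proof of Lemma 5

*Step 1: drift along a fixed direction.* Let

$$\Gamma(x)=\mathbb E\big[\mathbf 1\{x>Z\}\log(\theta/(x-Z))\big].$$

The function $\mathbf 1\{u>0\}\log(\theta/u)$ is the sum of an integrable function and a Lipschitz function. So its Gaussian convolution $\Gamma$ is Lipschitz, say with constant $L$. Since $\mathbb E\log|Z-Z'|=-\gamma/2$,

$$\mathbb E\,\Gamma(Z')=\tfrac12(\log\theta+\gamma/2)=:-3c<0.$$

Given $\mathcal F_{k+1}$, the variable $u_{k+1}$ is normal with variance one and mean within $\alpha$ of $\xi_{k+1}^Tv_{k+1}$. Therefore, for $k\ge1$,

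$$\mathbb E_{k-1}\Big[\mathbf 1_{k+1}\log\frac{\theta}{u_{k+1}}\Big]\le-3c+L\alpha+L\,\mathbb E_{k-1}\big[\|\xi_{k+1}\|\,\|v_{k+1}-v_k\|\big].\tag{10}$$

*Step 2: changes of direction.* Choose $\eta\le1$ small and $\rho$ large so that

$$L\eta\,\mathbb E\|\xi_{k+1}\|+2L\,\mathbb E\big[\|\xi_{k+1}\|\,\mathbf 1\{\max(\|\xi_k\|,\|\xi_{k+1}\|)>\rho\}\big]\le c.$$

Set

$$\omega_k=\frac{\|P_k\|}{\|s_k\|},\qquad\bar\omega=\frac{\eta}{8\rho+4},\qquad p_1=\frac{\phi(\rho+2)}2,\qquad\bar\tau=\bar\omega p_1^2\le1.$$

Let $\ell_k$ indicate that pair $k$ is accepted and that $\tau_k\ge\bar\tau$ or $\zeta_k<1/2$. Note that $\zeta_k<1/2$ forces acceptance.

If $\zeta_k\ge1/2$, then (5), (6) and $Pg_+=Py$ give $\|v_{k+1}-v_k\|\le4\omega_k\|y_k\|$. This is at most $\eta$ if $\omega_k\le\bar\omega$ and $\|\xi_k\|,\|\xi_{k+1}\|\le\rho$.

Suppose instead that $\omega_k>\bar\omega$ and $\|\xi_k\|\le\rho$. Given $\mathcal F_k$, the event $0<u_k<1$ has probability at least $2p_1$. The event $|q_k^Tg_{k+1}|<p_1$ has probability at most $p_1$. Hence $\mathbb E_k\ell_k\ge p_1$.

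Combining these cases, the last term of (10) is at most

$$c+2L\rho(1+1/p_1)\,\mathbb E_{k-1}\ell_k.\tag{11}$$

Fix $K$ with $K\log(1+\bar\tau)\ge2L\rho(1+1/p_1)$.

*Step 3: the potential.* By Lemma 1,

$$\Phi_{k+1}-\Phi_k\le\mathbf 1_k\big[\log(\alpha a/u)-K\log(\zeta^2+\tau)\big].$$

Let $W=\log(1+|u|/|z|)$. Then $\log(a/|z|)\le W$, and $\zeta<1/2$ implies $W\ge\log2$. For an accepted pair, $\zeta^2+\tau\ge\min(\zeta^2,1)(1+\tau)$, so

$$\log(\zeta^2+\tau)\ge\ell_k\log(1+\bar\tau)-3W.$$

It follows that

$$\Phi_{k+1}-\Phi_k\le\mathbf 1_k\log\frac\theta{u_k}-K\log(1+\bar\tau)\ell_k+R_k,\qquad R_k=\Big[\log\frac{\alpha|z|}{\theta}+(3K+1)W\Big]_+.\tag{12}$$

We bound $R_k$ in two cases, for small $\alpha$:

- If $|z|\ge\alpha^{-1/2}$, then $R_k\le\alpha\|\xi_{k+1}\|/\theta+(3K+1)\sqrt\alpha\,|u|$.
- Otherwise, $R_k\le(3K+1)^2W^2/\log(\theta/\sqrt\alpha)$.

We have $|u|\le\|\xi_k\|+\|\xi_{k+1}\|+1$, and $z$ has conditional density at most one. So $\mathbb E_{k-1}W^2$ is bounded in terms of $d$ alone. Hence $\mathbb E_{k-1}R_k\to0$ uniformly as $\alpha\to0$.

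By (10) and (11), for small $\alpha$ the sequence

$$X_k=\mathbf 1_{k+1}\log(\theta/u_{k+1})-K\log(1+\bar\tau)\ell_k+R_k$$

satisfies $\mathbb E_{k-1}X_k\le-c$. It is bounded in $L^2$. Sum (12) and apply Lemma 2, noting that the index shift costs two negligible terms. This gives $\Phi_k-\Phi_j\le-c(k-j)+\varepsilon_k$. Lemma 4 and $\|s_k\|\le B_k\|H_k\|$ finish the proof with $c'=c/J$. ∎

### B.6 Proof of Lemma 6

Write $G=\|\bar g\|$, $\bar v=\bar g/G$ and $\lambda=\lambda(G)$.

*Step 1: a nearly rank-one matrix keeps growing.* We find $\iota>0$ such that for every $C$ there is $\delta>0$ with the following property. If

$$\big\|H_0/\|H_0\|-\bar v\bar v^T\big\|<\delta,\qquad\|g_0\|<C,\qquad|\bar v^Tg_0|>1/C,\tag{13}$$

then $\|s_k\|\to\infty$ with probability at least $1/2$.

Put $v_{-1}=\bar v$, $\Lambda_0=\|H_0\|$ and $\Lambda_{k+1}=r_kh_k/a_k^2$. Define

$$\delta_k=\Big\|\frac{H_k}{\Lambda_k}-v_{k-1}v_{k-1}^T\Big\|,\qquad\sigma_k=\max_{x\perp v_{k-1},\ \|x\|=1}x^TH_kx,$$

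$$x_k=g_k^Tv_{k-1},\qquad x_k'=g_{k+1}^Tv_{k-1},\qquad\beta_k=\max\Big\{2,\|g_k\|,\|g_{k+1}\|,\frac1{|x_k|},\frac1{|x_k-x_k'|}\Big\}.$$

The sequence $\log\beta_k$ is bounded in $L^2$. Let $D_k$ be a sufficiently large absolute power of $\beta_k$. Whenever $D_k\delta_k\le1$,

$$\min_\pm\|v_k\mp v_{k-1}\|\le D_k\delta_k,\qquad\Big|\log\frac{\Lambda_{k+1}}{\Lambda_k}-\psi(x_k,x_k')\Big|\le D_k\delta_k,\tag{14}$$

$$\sqrt{\sigma_{k+1}}\le\sqrt{\sigma_k}+D_k\delta_k\sqrt{\Lambda_k},\qquad\delta_{k+1}\le D_k\frac{\sigma_{k+1}}{\Lambda_{k+1}}.\tag{15}$$

To see (14), note that $\|H_kg_k/\Lambda_k-x_kv_{k-1}\|\le\beta_k\delta_k$. So $v_k$ is within $2\beta_k^2\delta_k$ of $\operatorname{sign}(x_k)v_{k-1}$. Up to factors $1+O(\beta_k^4\delta_k)$, the quantities $a_k$, $u_k$ and $h_k$ therefore equal $|x_k|$, $\operatorname{sign}(x_k)(x_k-x_k')$ and $\Lambda_kx_k^2$.

For (15), the quadratic forms of $H_{k+1}$ and $H_k$ agree on $v_k^\perp$ by (4). A unit vector in $v_k^\perp$ has a component of at most $2\beta_k^2\delta_k$ along $v_{k-1}$, which gives the first bound. The second follows from (4) and $\|\Pi\|=O(\beta_k^2)$.

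Let $\psi_k=\psi(x_k,x_k')$ if $v_{k-1}$ is within $\iota$ of $\pm\bar v$, and $\psi_k=\lambda$ otherwise. In the first case, for $k\ge1$, the law of $(x_k,x_k')$ given $\mathcal F_{k-1}$ is within $O((1+G)\iota)$ in total variation of the law of $\pm(G+Z,G+Z')$. The function $\psi$ is even and has bounded second moment under these laws. So we can fix $\iota$, independently of $C$, such that $\mathbb E_{k-1}\psi_k\ge\lambda/2$.

By Lemma 2 there is $C'$, independent of $\delta$, such that with probability at least $1/2$,

$$\sum_{i<k}\psi_i\ge\lambda k/4-C'\quad\text{and}\quad D_k\le C'e^{\lambda k/32}\qquad\text{for all }k.$$

On this event we show by induction that $D_k\delta_k\le1$, that $v_{k-1}$ is within $\iota$ of $\pm\bar v$, and that

$$\sigma_k\le4\delta\Lambda_0,\qquad\Lambda_k\ge\Lambda_0e^{\lambda k/4-C'-1}.$$

Initially $\delta_0\le\delta$ and $\sigma_0\le\delta\Lambda_0$. As long as the claims hold, the second bound in (15) gives

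$$D_j\delta_j=O(\delta e^{-\lambda j/16}),\qquad D_j\delta_j\sqrt{\Lambda_j}=O(\delta\sqrt{\Lambda_0}\,e^{-\lambda j/16}).$$

The errors in (14) thus sum to $O(\delta)$, and the increases of $\sqrt{\sigma_j}$ sum to $O(\delta\sqrt{\Lambda_0})$. For small $\delta$ this closes the induction. Finally, $\|s_k\|\ge\alpha\Lambda_k/(2\beta_k)\to\infty$.

*Step 2: reaching (13).* Suppose that, in the $H$-inner product, $g_+$ is three times as long as $g$ and makes an angle of at most $\pi/3$ with it. Then $u<0$. Hence **three skipped steps can turn $g$ to any direction** while leaving $H$ unchanged.

From any shape, use three skips to make $v_3=\bar v$, and then take $g_4=g_3-t\bar v$ with $t>0$. By (4), $H_4/\|H_4\|\to\bar v\bar v^T$ as $t\to0$. So (13) holds at time 4 for a fixed $C$ and small $t$.

None of these four curvature tests is a tie, so (13) persists for nearby initial shapes and inputs. The input density is bounded below on compact sets. By compactness and Step 1, the probability that $\|s_k\|\to\infty$ is bounded away from zero on each compact set of initial shapes.

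On the event of freezing, the conditional probability of not freezing tends to zero, by Lévy's zero–one law. So almost surely, a frozen run visits each compact set of shapes only finitely often.

*Step 3: such a run cannot freeze.* Put $Y_k=B_k^4\chi_k/\alpha$. By Lemma 3, $\log(1+Y_k)$ is bounded in $L^2$, and

$$\|H_{k+1}^{-1}\|\le\|H_k^{-1}\|\big(1+Y_k/\operatorname{cond}H_k\big).$$

A bound $Y_k\le C$ keeps $\|g_k\|$ away from $0$ and $\infty$. If each compact set of shapes is visited finitely often, then $\operatorname{cond}H_k\to\infty$ along such times. Hence, for every $C$,

$$\liminf_k\frac1k\log\|H_k^{-1}\|\le\liminf_k\frac1k\sum_{j<k}\log(1+Y_j)\,\mathbf 1\{Y_j>C\}.$$

By Fatou's lemma, the mean of the right side tends to zero as $C\to\infty$. So the left side is almost surely nonpositive on this event.

But $\|H_k^{-1}\|\ge\alpha\|g_k\|/\|s_k\|$ and $\|g_k\|\ge1/B_{k-1}$. So the left side is almost surely positive on a frozen run. Freezing therefore has probability zero. ∎

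### B.7 Proof of Theorem 1

The input is regular. The law of $g_0$ does not depend on $\alpha$, so we may condition on $g_0$ in a compact subset of $\mathbb R^d\setminus\{0\}$.

*A quarter of the pairs are accepted.* Condition on $\mathcal F_k$. Let $g=\nabla f(w_{k+1};S_{k+1})$ and $\tilde g=\nabla f(w_{k+1};S_{k+2})$. If pair $k$ is skipped, convexity gives

$$y_{k+1}^Ts_{k+1}\ge(\tilde g-g)^Ts_{k+1}=\alpha(g-\tilde g)^TH_kg.$$

Swapping $g$ and $\tilde g$ preserves the law of the last expression. The two versions add up to $\alpha(g-\tilde g)^TH_k(g-\tilde g)$, which is almost surely positive. So the expression is positive with probability at least $1/2$, and $\mathbb E_k(\mathbf 1_k+\mathbf 1_{k+1})\ge1/2$. By Lemma 2, the count $\nu_k=\sum_{i<k}\mathbf 1_i$ satisfies

$$\nu_k-\nu_j\ge(k-j)/4-\varepsilon_k.\tag{16}$$

*Unlimited memory.* Let $\alpha_0=1/(20\Theta)$ and $R_k=\mathbf 1_k\log^+(e\alpha_0a_k/u_k)$. Then

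$$\log r_k\le-\mathbf 1_k\big(1+\log(\alpha_0/\alpha)\big)+R_k.$$

By Assumption 1C, with $\pi$ the conditional density of $z_k$,

$$\mathbb E_kR_k=\int_0^{e\alpha_0a}\log\frac{e\alpha_0a}{u}\,\pi(a-u)\,du\le\frac{e\alpha_0\Theta}{1-e\alpha_0}<\frac16.$$

Lemma 2 and (16) give

$$\log\frac{\det H_k}{\det H_j}\le-\frac{k-j}{12}-(\nu_k-\nu_j)\log\frac{\alpha_0}\alpha+\varepsilon_k.$$

Lemma 4 with $K=0$ now yields, uniformly in $\alpha\le\alpha_0$,

$$N_k-N_0\le-\frac k{12d}+\Big(C(d,0)-\frac{\nu_k}d\Big)\log\frac{\alpha_0}\alpha+\varepsilon_k.$$

The middle term is nonpositive once $\nu_k\ge d\,C(d,0)$. By (16), the first such time is bounded in probability, uniformly in $\alpha$. Before that time we use $\|H_{k+1}\|\le B_k^5\|H_k\|$, which follows from (3). Thus

$$N_k-N_0\le-ck+\varepsilon_k\quad\text{uniformly in }\alpha\le\alpha_0,\tag{17}$$

with $c=1/(12d)$.

*Finite memory.* Let $k_1<k_2<\cdots$ be the accepted times. Let $H^{(i)}$ be the matrix after $i$ acceptances, with $H^{(0)}=H_0$.

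Update (3) with pair $k_l$ multiplies the norm by at most $B_{k_l}^4$. It then adds at most $\|s_{k_l}\|/u_{k_l}\le\alpha B_{k_l}^2\|H^{(l-1)}\|$. The initial scaling is at most $\|s_{k_i}\|/u_{k_i}$. Hence

$$\|H^{(i)}\|\le(m+1)\alpha\,\max_l\|H^{(l-1)}\|\,\prod_lB_{k_l}^6,$$

where $l$ ranges over $\max(0,i-m)<l\le i$.

Unrolling this down to $H^{(0)}$ takes at least $i/m$ stages and uses each $B_{k_l}$ in at most $m$ of them. If $(m+1)\alpha_0\le1$, then

$$N_k-N_0\le\frac{\nu_k}m\log\big((m+1)\alpha_0\big)+6m\sum_{j<k}\log B_j.$$

By Lemma 2, the last sum is at most $C(M)k+\varepsilon_k$. With (16), a small enough $\alpha_0$ gives (17) with $c=1$.

In both cases, (a) and (b) follow from (17) and $\|s_k\|\le\alpha B_k\|H_k\|$. ∎

### B.8 Proof of Theorem 2

For $m=\infty$ the method is invariant under linear changes of variables. So we may take $\Sigma/b=I$ and $\vartheta=\alpha\|\nabla F\|$. We may also assume $\theta_-\ge1/2$.

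Given $\bar w$ and $\iota>0$, put $\bar g=\nabla F(\bar w)$. Take an open ball $U'$ around $\bar w$ on which $\|\nabla F-\bar g\|\le\iota$. The *localized run* uses the mean $\bar g$ in place of $\nabla F(w_k)$ from its first exit from $U'$ onward. Its input is $(\bar g,\iota)$-Gaussian, and it agrees with the true run until that exit.

*(a)* Choose $\iota$ as in Lemma 5 with $\theta=\theta_-$, and take the closure of $U'$ inside $U$. By that lemma, for each $p>0$ the localized path has length at most $C\|H_0\|$ with probability at least $1-p$. The constant is uniform over compact sets of initial shapes. This proves the second claim.

For the first claim, it suffices to show, for all small $t$, that some finite input leads without ties to

$$H=tI,\qquad\|g\|=1,\qquad\|w-\bar w\|\le t.$$

Nearby inputs then lead to nearby states, and finite inputs have a positive density. We construct the input in four stages.

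1. For $i=1,\dots,d$, use three skips to make $v$ the $i$-th coordinate vector, and then choose $y=s/t$. By (3), this produces $H=tI$. For small $t$, no gradient vanishes on the way.
2. Choose $g_+=(1-\alpha)g$ repeatedly. This preserves $H$ and $w-tg$, and makes $g$ as small as we wish.
3. If $w-tg\ne\bar w$, turn the small vector $g$ toward $w-\bar w$ by three skips. Then choose $g_+=(w_+-\bar w)/t$, which is also a skip. Now $w-tg=\bar w$.
4. Repeat stage 2 until $\|g\|<1$, and finish with the skip $g_+=g/\|g\|$.

*(b)* Let $X=G+Z$, $X'=G+Z'$ and $E=\{X(X-X')>0\}$. Then

$$\lambda(G)=\mathbb P(E)\log(\alpha G)+\mathbb E\big[\mathbf 1_E\log|X/G|\big]-\mathbb E\big[\mathbf 1_E\log|Z-Z'|\big].$$

As $G\to\infty$, $\mathbb P(E)\to1/2$, and the two expectations tend to $0$ and $-\gamma/4$. Hence, for small $\alpha$, we have $\lambda(G)>0$ whenever $\alpha G\ge\theta_+$.

So each $\bar w$ with $\vartheta(\bar w)\ge\theta_+$ has a ball $U'$ to which Lemma 6 applies. Localizing from time $n$ shows that, almost surely, the run does not both freeze and stay in $U'$ from time $n$ onward. Take a union over $n$ and over countably many balls covering $\{\vartheta\ge\theta_+\}$. ∎

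### B.9 Proof of Theorem 3

Let $\mathcal N$ be the set of stationary points. Let $\mathbb Q$ be the law under which the $g_k$ are i.i.d. $N(0,\Sigma/b)$. We first show that $\mathbb Q(w_k\text{ converges to a point of }\mathcal N)=0$.

Let $E_k$ be the event that pairs $k-1$ and $k$ are both skipped. It contains the event

$$\|g_{k-1}\|\le1,\qquad g_k^Tv_{k-1}>1,\qquad\|g_k\|\le2,\qquad g_{k+1}^Tv_k>2,$$

whose probability given $\mathcal F_{k-2}$ is bounded away from zero. So some $E_k$ occurs $\mathbb Q$-almost surely.

Fix $k$ and all $g_j$ with $j\ne k$. On $E_k$, the vector $g_k$ affects no matrix, and no step other than $s_k=-\alpha H_{k-1}g_k$. The limit of the iterates, if it exists, is therefore an invertible affine function of $g_k$. Since $\mathcal N$ is null, Fubini's theorem proves the claim.

Now consider the true run. If it freezes at a stationary point, then $\sum_k\|\nabla F(w_k)\|^2<\infty$, because $\nabla F$ is locally Lipschitz. For an integer $n$, modify the input by setting its conditional mean to zero from the first $k$ at which $\sum_{j\le k}\|\nabla F(w_j)\|^2>n$.

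By the chain rule, the modified law has relative entropy at most $nb\|\Sigma^{-1}\|/2$ with respect to $\mathbb Q$. It is therefore absolutely continuous with respect to $\mathbb Q$, and the modified run almost surely does not converge to a point of $\mathcal N$. The true and modified runs coincide when the full sum is at most $n$. A union over $n$ completes the proof. ∎
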